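# How Many Environments Identify a Gaussian LTI System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian Linear Time-Invariant (LTI) systems whose control signals are hidden, but whose control variances are chosen by the experimenter. Rajendran, Reizinger, Brendel and Ravikumar (2024) gave a condition for identifiability up to permutation and scaling that needs at least $d_u+1$ environments, where $d_u$ is the number of controls. We determine the optimal number. With $d_x\ge2$ states, $d_u\ge2$ controls and a long enough horizon, almost every system can be identified from
$$\max\{2,\ \lfloor 2d_u/(d_x+1)\rfloor+1\}$$
environments, and no smaller number suffices. One output channel is enough, and only signs remain ambiguous. We also characterize the designs that identify every system of a given rank. For systems observed only in steady state, we determine the optimal number to within one.

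**Keywords:** LTI systems, identifiability, experiment design, overcomplete source separation

## 1 Introduction

An experimenter can often set the strength of a random excitation without being able to record it. Each setting is an *environment*, and each environment costs an experiment. How many are needed to identify the system?

Rajendran et al. (2024) approached this problem through Independent Component Analysis (ICA). Their main theorem assumes that a matrix of differences of inverse variances has rank $d_u$, which takes at least $d_u+1$ environments. Its proof inverts the map from controls to outputs.

For static invertible mixing, two environments have long been known to suffice (Pham and Cardoso, 2001; Rigobon, 2003). That argument rests on simultaneous diagonalization, which is unavailable when the controls outnumber the states. Counting parameters then gives a necessary condition, and the difficulty is to show that the count is attained, with a globally unique solution.

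Our contributions are the following.

- We find the exact number of environments needed for almost every system in the model of Rajendran et al. (Theorem 1). The lower bound holds even for their weaker notion of identifiability.
- We characterize the designs that work for every system of a given rank (Theorem 2).
- For steady-state data we prove upper and lower bounds that differ by at most one (Theorem 3).

## 2 Background

**LTI systems.** We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+\varepsilon_t,\tag{1}$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $y_t\in\mathbb R^{d_y}$. The Markov parameters are $G_k=CA^{k-1}B$. Let $\mathcal O_T$ be the vertical stack of $C,CA,\dots,CA^{T-1}$. Then $\mathcal G=\mathcal O_TB$ stacks $G_1,\dots,G_T$.

**Realizations.** We use two classical facts (Kailath, 1980).

- Two triples of state dimension $d_x$ that share their first $2d_x$ Markov parameters share all of them.
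- If one of these triples is also controllable and observable, the two are similar.

**Genericity.** A property is *generic* if it holds outside the zero set of a nonzero polynomial, and hence almost everywhere. A matrix with polynomial entries generically has its maximal rank. So one example, or a limit of examples, bounds the generic rank from below.

## 3 Main Results

### 3.1 Intuition

Let $\Sigma_e$ be the control covariance in environment $e$. Over time the outputs expose the whole state, so this environment reveals $B\Sigma_eB^\top$ in some basis. That is $d_x(d_x+1)/2$ equations for the $d_xd_u$ entries of $B$. We show that two or more generic environments determine $B$, up to signs, exactly when the equations strictly outnumber the unknowns. When the counts are equal, a parity argument produces a second real solution.

### 3.2 Setting

Write $m=d_u$ and assume $m\ge2$. A *design* is a matrix $S\in\mathbb R_{>0}^{E\times m}$. Its column $s_i$ is the *profile* of control $i$.

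In environment $e\le E$, the controls are i.i.d. $\mathcal N(0,\Sigma_e)$ with $\Sigma_e=\operatorname{diag}(S_{e1},\dots,S_{em})$. The observation noise is i.i.d., centered Gaussian and independent of the controls. We know $S$ and the law of the outputs in each environment. There are two regimes.

- **Finite horizon**, as in Rajendran et al. Here $x_0=0$ and we observe $y_0,\dots,y_T$. Competing systems may have any state dimension and any observation noise covariance.
- **Steady state.** Here $A$ is stable and we observe the stationary process $(y_t)$. Competing systems are stable and have the same state dimension and noise covariance.

**Definition.** A design *identifies* a system if every competitor with the same output laws has Markov parameters $G_k'=G_kD$, for one diagonal matrix $D$ of signs. It *weakly identifies* the system if this holds with $D$ a permutation matrix times a diagonal matrix. At finite horizon, $k$ ranges over $1,\dots,T$.

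### 3.3 Main identifiability result

**Theorem 1 (Optimal number of environments).** *At horizon $T$, suppose $n=\min\{d_x,Td_y\}\ge2$, and let*
$$E^*=\max\Big\{2,\ \Big\lfloor\frac{2m}{n+1}\Big\rfloor+1\Big\}.$$

1. *If $E\ge E^*$, almost every design identifies almost every system.*
2. *If $E<E^*$, no design weakly identifies almost every system, or even almost every stable system.*

*Proof sketch.* Differences of output covariances reduce the problem to inverting a quadratic map. A first-order certificate implies that this map is generically one-to-one up to signs. We construct certificates for two and three environments, and show that every two further environments accommodate $n+1$ further controls. The converse combines a dimension count with degree modulo two. The full proof is in Appendix B. ∎

For example, with 10 states, 100 controls and $T\ge10$, the optimal number is 19. The condition of Rajendran et al. needs 101.

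Covering the exceptional systems as well can cost much more.

**Theorem 2 (Every system of a given rank).** *Let $2\le r\le m$.*

1. *If any $m-r+2$ profiles are linearly independent, the design identifies at horizon $T$ every system with $\operatorname{rank}\mathcal G=r$.*
2. *Otherwise, whenever $r\le d_x\le T$, some stable, controllable and observable system with $\operatorname{rank}\mathcal G=r$ is not weakly identified.*

**Remark.** For $r=m$, the condition says that no two profiles are proportional. The assumption of Rajendran et al. implies this. So Theorem 2 contains their result whenever $\mathcal G$ is injective, which includes the invertible case considered in their proof.

Some such restriction is needed. The design $S_{ei}=e+i$, with $e=0,\dots,3$ and $i=1,2,3$, meets their assumption, because the nonzero rows of their variability matrix form a rescaled Cauchy matrix. But $s_1+s_3=2s_2$, so part 2 applies with $r=2$.

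**Corollary 1 (System matrices).** *Suppose that $T\ge2d_x$ and that the design identifies a controllable and observable system. Among systems of the same state dimension, $(A,B,C)$ is then determined up to similarity and the signs of the columns of $B$. The transfer function is determined up to the same signs.*

*Proof.* Apply the realization facts of §2 to $(A,BD,C)$ and the competitor. ∎

### 3.4 Steady-state data and process noise

In steady state the start-up transient is lost, and the number of outputs matters.

**Theorem 3 (Steady state).** *Let $n=d_x\ge2$, $p=\min\{d_y,n\}$ and $N=np-\binom p2$.*

1. *If $p\ge2$ and $E\ge\lceil n(m-1)/N\rceil+1$, almost every design identifies almost every stable system.*
2. *If $E<\max\{2,\lfloor nm/N\rfloor+1\}$, no design weakly identifies almost every stable system.*
3. *If $p=n$, the conclusion of part 1 holds as soon as $E$ reaches the threshold in part 2. If $p=1$, the conclusion of part 2 holds for every $E$.*

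The two thresholds differ by at most one. When $d_x\gg d_y\ge2$, both are about $d_u/d_y$.

**Corollary 2 (Unknown noise).** *Add independent white Gaussian noise to the state equation. Suppose both noise covariances are unknown but shared by all environments. Then the positive statements of Theorems 1 and 3 hold with one more environment.*

## 4 Related work

**Identification from changing variances.** Milunovich (2026) surveys the static invertible case, and Bi et al. (2026) give statistical rates for it. After Lemma 1 below, the case $r=m$ of Theorem 2 is this classical criterion. Rahbar et al. (2004) use changing variances to identify finite impulse response channels.

**LTI systems.** Glover and Willems (1974) study identifiability from the output spectrum. Recent work uses observed inputs (Zhang and Xie, 2024) or sparse hidden inputs (Poe et al., 2026).

**Overcomplete mixtures and tensors.** Theorem 1 reduces to a partially symmetric tensor decomposition with one known factor. Sørensen and De Lathauwer (2015) give sufficient conditions for uniqueness with a known factor. Part 1 of Theorem 2 is an elementary statement in that tradition, which goes back to Kruskal (1977).

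The generic partially symmetric bounds of Domanov and De Lathauwer (2015, Props. 1.11–1.13) all require $E\ge m-n$. Secant-variety methods come closer to the parameter count (Abo and Brambilla, 2009; Blomenhofer and Casarotti, 2023). However, uniqueness with unknown profiles forces $m(n+E-1)\le En(n+1)/2$, so it cannot yield Theorem 1. Wang and Seigal (2024) treat overcomplete ICA with at most one Gaussian source. To our knowledge, the thresholds in Theorems 1 and 3 are new.

**Borrowed techniques.** The differencing in Lemma 1 is the displacement operator of Kailath et al. (1979). Lemma 3 adapts the tangent-space arguments of Connelly (2005) and Chiantini and Ottaviani (2012). Lemma 5 follows the spirit of the Horace method (Alexander and Hirschowitz, 1995), and its use of one extra summand is inspired by Casarotti and Mella (2023). Gortler et al. (2010) use degree modulo two in a similar way in rigidity theory.

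## 5 Discussion

**Limitations.** For $2\le d_y<d_x$, Theorem 3 can leave two possible values of the optimum, and we have not decided between them. Our results concern exact output laws. We prove no sample bounds and give no efficient algorithm at the threshold.

**Conclusion.** Known variances let each environment account for about $(d_x+1)/2$ controls, whatever the number of sensors, provided the horizon is long enough. Variances drawn from any joint density attain the optimum with probability one.

## Appendix A. From LTI systems to a quadratic map

Both regimes lead to one algebraic problem. Fix $1\le p\le n$. For $j\le p$, let $\nu_j$ count the indices $a\le n$ with $a\equiv j\pmod p$. Associate with $b\in\mathbb R^n$ the polynomial vector $f_b$ with entries
$$(f_b)_j(\zeta)=\sum_{k=0}^{\nu_j-1}b_{kp+j}\,\zeta^k,$$
and put $q(b)=f_b(\zeta)f_b(-\zeta)^\top$.

This matrix lies in the space $W$ of real polynomial matrices $M$ with $M(-\zeta)^\top=M(\zeta)$ and $\deg M_{jl}\le\nu_j+\nu_l-2$. We have
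$$\dim W=\sum_{j<l}(\nu_j+\nu_l-1)+\sum_j\nu_j=np-\tbinom p2=N.$$
For $p=n$, simply $q(b)=bb^\top$.

Let $q(b,v)$ be the symmetric bilinear map with $q(b,b)=q(b)$. For $B=(b_1,\dots,b_m)\in\mathbb R^{n\times m}$, define
$$\Phi_S(B)=\sum_{i=1}^m s_i\otimes q(b_i),\qquad J_{S,B}(v_1,\dots,v_m)=\sum_{i=1}^m s_i\otimes q(b_i,v_i).$$
Both take values in $\mathbb R^E\otimes W$, and the differential of $\Phi_S$ is $2J$.

**Lemma 1 (Finite horizon).** *The output laws determine every $\mathcal G\Sigma_e\mathcal G^\top$. Conversely, these matrices and the noise covariance determine the laws. A competitor with the same laws has $\operatorname{range}\mathcal G'\subseteq\operatorname{range}\mathcal O_T$.*

*Proof.* Since $y_t=\sum_{k=1}^tG_ku_{t-k}+\varepsilon_t$, for $1\le s,t\le T$ we have
$$\operatorname{Cov}(y_s,y_t)-\operatorname{Cov}(y_{s-1},y_{t-1})=G_s\Sigma_eG_t^\top.\tag{2}$$
This gives the first claim. Summing (2) along diagonals gives the second, because $y_0=\varepsilon_0$ and the laws are centered Gaussian. The third holds because $\mathcal G'\Sigma_e\mathcal G'^\top$ has the same range as $\mathcal G'$. ∎

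For generic $(A,C)$, the range of $\mathcal O_T$ has dimension $n=\min\{d_x,Td_y\}$. For an example, let $C$ read the first coordinates and let $A$ shift coordinates by $d_y$. Identify this range with $\mathbb R^n$. Every $n\times m$ matrix then arises as some $\mathcal O_TB$. So finite-horizon identification is exactly the problem of inverting $\Phi_S$ with $p=n$.

**Lemma 2 (Steady state).** *Let $n=d_x$ and $p=\min\{d_y,n\}$.*

1. *For a generic stable system, every competitor with the same laws is similar to one of the form $(A,B',C)$.*
2. *For generic stable $(A,C)$, there is an invertible $L$ such that $(A,B,C)$ and $(A,B',C)$ have the same laws if and only if $\Phi_S(LB)=\Phi_S(LB')$.*

*Proof.* (1) After subtracting the noise, the autocovariances in environment 1 are $CA^kPC^\top$, where $P=APA^\top+B\Sigma_1B^\top$. These are the Markov parameters of $(A,PC^\top,C)$.

This triple is generically controllable and observable. Indeed, $P$ is rational in the parameters. If $A$ is diagonal with distinct entries in $(0,1)$ and $B,C$ have positive entries, then $PC^\top$ has positive entries and both properties hold. The realization facts of §2 now give the similarity.

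(2) If $d_y>n$, the first $n$ rows of $C$ are generically invertible, so the other outputs can be discarded. The laws agree if and only if the spectra $\sum_iS_{ei}h_{b_i}(z)h_{b_i}(1/z)^\top$ agree, where $h_b(z)=C(zI-A)^{-1}b$.

Substitute $z=(1+\zeta)/(1-\zeta)$, which turns $z\mapsto1/z$ into $\zeta\mapsto-\zeta$. With $\hat A=(I+A)^{-1}(A-I)$ and $\hat b=(I+A)^{-1}b$,
$$h_b(z)=(1-\zeta)\,C(\zeta I-\hat A)^{-1}\hat b.$$

Let $c_j$ be the rows of $C$. By the shift example, the rows $c_l\hat A^k$ with $k<\nu_l$ generically form a basis. Expand $c_j\hat A^{\nu_j}=\sum_l\sum_{k<\nu_l}\alpha_{jlk}c_l\hat A^k$, and set
$$F_{jl}(\zeta)=\delta_{jl}\zeta^{\nu_j}-\sum_{k<\nu_l}\alpha_{jlk}\zeta^k.$$
Then $\det F$ is monic of degree $n$, and $\sum_lc_lF_{jl}(\hat A)=0$. Hence entry $j$ of $F(\zeta)C(\zeta I-\hat A)^{-1}\hat b$ equals
$$\sum_lc_l\big(F_{jl}(\zeta)I-F_{jl}(\hat A)\big)(\zeta I-\hat A)^{-1}\hat b.$$
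This is a polynomial of degree less than $\nu_j$, since $\nu_l-1\le\nu_j$.

Thus $h_b=(1-\zeta)F^{-1}f_{Lb}$ for a linear map $L$, which is injective by observability. Cancelling the common invertible factors from the spectra proves the claim. ∎

## Appendix B. Proofs

Throughout, $n\ge2$. In B.1–B.3 the entries of $S$ may be any real numbers.

### B.1 A certificate for global uniqueness

Define
$$R_i=\{v\in\mathbb R^n:\ s_i\otimes q(v,w)\in\operatorname{im}J_{S,B}\ \text{ for all }w\}.$$
This space contains $b_i$. Call $(S,B)$ a *certificate* if $J_{S,B}$ is injective and $R_1=\langle b_1\rangle$.

**Lemma 3.** *Suppose a certificate exists. Then for generic $S$ and generic $B$, the equation $\Phi_S(B')=\Phi_S(B)$ implies $b_i'=\pm b_i$ for all $i$.*

*Proof.* Consider the linear system $s_1\otimes q(v,e_a)=Jx^{(a)}$, $a\le n$, in the unknowns $v,x^{(1)},\dots,x^{(n)}$. Its solution space has dimension $\dim R_1+n\dim\ker J$. Being a certificate means that this dimension is at most one, which is a rank condition. So generic pairs are certificates. By relabelling, they have $R_i=\langle b_i\rangle$ for every $i$.

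Fix a generic $S$, and let $Y$ be the Zariski closure of $\Phi_S(\mathbb C^{n\times m})$. It is irreducible of dimension $nm$. The preimage of its singular locus is a proper algebraic subset. So for generic real $B$, the point $\Phi_S(B)$ is smooth on $Y$, and its tangent space is the complex span of $\operatorname{im}J_{S,B}$.

If $\Phi_S(B')=\Phi_S(B)$, then $\operatorname{im}J_{S,B'}$ lies in this tangent space. Hence $b_i'\in R_i$, so $b_i'=t_ib_i$. Finally,
$$0=\Phi_S(B')-\Phi_S(B)=J_{S,B}\big((t_i^2-1)b_i\big)_{i\le m},$$
and injectivity gives $t_i^2=1$. ∎

### B.2 Certificates at the exact threshold

**Lemma 4.** *If $p=n$, $E\ge2$ and $2m<E(n+1)$, a certificate exists.*

*Proof.* Here $2q(b,v)=bv^\top+vb^\top$. Deleting a control other than the first preserves a certificate, so we may take $m$ maximal.

**Two environments, $m=n$.** Take $b_i=e_i$ and pairwise independent profiles. The $(a,a)$ entry of $Jv$ is $(v_a)_as_a$. For $a\ne c$, twice the $(a,c)$ entry is $(v_a)_cs_a+(v_c)_as_c$. So $J$ is injective.

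If $v\in R_1$, the $(a,a)$ entry of $s_1\otimes q(v,e_a)$ must lie in $\langle s_a\rangle$. So coordinate $a$ of $v$ vanishes for every $a\ne1$.

**From $E$ to $E+2$.** Add to the previous example a control with $b_{n+1}=(1,\dots,1)^\top$, keeping the profiles pairwise independent. If $Jv=0$, the diagonal entries force $v_{n+1}=0$. So $J$ is still injective.

Combine this example with any certificate, using a block diagonal design. Then $J$ is a direct sum and $R_1$ is unchanged. This adds two environments and $n+1$ controls. Only $E=3$ remains.

**Three environments, $m=\lfloor3n/2\rfloor+1$.** Split $\mathbb R^n$ into coordinate planes $V_1,V_2,\dots$, followed by one line if $n$ is odd. Write $v^k$ for the component of $v$ in $V_k$. Place the controls as follows.

- Each plane gets three controls, whose vectors $u_1,u_2,u_3$ span it and sum to zero. Control 1 is the first control of $V_1$.
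- The line, if present, gets one control with a nonzero vector.
- One more control, $*$, has $b_*^k\ne0$ for all $k$. In each plane, $b_*^k$ is parallel to no $u_j$.

Choose the profiles generically. In particular, any three are independent.

For a given plane, let $\sigma_1,\sigma_2,\sigma_3$ be the basis dual to its three profiles. Let $\ell_j=\det(u_j,\cdot)$, extended by zero on the other summands. Then $\ell_j(u_j)=0$ and $\sum_j\ell_j=0$. The numbers $\rho_j=\sigma_j(s_*)\ell_j(b_*)$ are nonzero.

*Diagonal blocks.* For every $v=(v_i)$,
$$(\sigma_j\otimes\ell_j\otimes\ell_j)(Jv)=\rho_j\,\ell_j(v_*).\tag{3}$$
Suppose $Jv=0$. By (3), $v_*$ vanishes in every plane. On the line, the diagonal entry involves only two profiles, so $v_*$ vanishes there too. Independence of the profiles in each block then gives $v_i^k=0$ whenever control $i$ belongs to $V_k$.

*Off-diagonal blocks.* Let $V_k$ be a plane and $l\ne k$. The $(k,l)$ block of $Jv=0$ reads
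$$\sum_{j\text{ in }V_k}s_j\otimes u_j\otimes v_j^l+\sum_{i\text{ in }V_l}s_i\otimes v_i^k\otimes b_i=0.\tag{4}$$
Applying $\sigma_j\otimes\ell_j$ to the first two factors gives $\sum_i\sigma_j(s_i)\ell_j(v_i^k)\,b_i=0$ for each $j$. If $V_l$ is the line, this gives $v_i^k=0$.

If $V_l$ is a plane, it shows that $x_j=\sigma_j(s_i)\ell_j(v_i^k)$ does not depend on $i$. Since $\sum_j\ell_j=0$, we get $\sum_jx_j/\sigma_j(s_i)=0$ for all three $i$. The nine numbers $\sigma_j(s_i)$ can be chosen freely, so the matrix of their reciprocals is generically invertible. Hence $x=0$, and again $v_i^k=0$.

In both cases (4) then gives $v_j^l=0$. So $J$ is injective.

*The space $R_1$.* By (3), the functional $\sum_j\rho_j^{-1}\sigma_j\otimes\ell_j\otimes\ell_j$ of each plane vanishes on $\operatorname{im}J$. So every $v\in R_1$ satisfies
$$\sum_jc_j\,\ell_j(v)\,\ell_j=0,\qquad c_j=\sigma_j(s_1)/\rho_j.$$
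In $V_1$, only $c_1$ is nonzero, so $v^1\in\langle b_1\rangle$. In any other plane the $c_j$ are generic, so the form $\sum_jc_j\ell_j^2$ is nondegenerate and $v^k=0$.

On the line, the diagonal entries of $\operatorname{im}J$ lie in the span of two profiles, and this span excludes $s_1$. So that component of $v$ vanishes as well. Thus $R_1=\langle b_1\rangle$. ∎

### B.3 Certificates in steady state

**Lemma 5.** *If $p\ge2$, $m\ge2$ and $(E-1)N\ge n(m-1)$, a certificate exists.*

*Proof.* **Step 1: add a twin.** Introduce a control $0$ with $s_0=s_1$, and let
$$\tilde J(v_0,\dots,v_m)=\sum_{i=0}^ms_i\otimes q(b_i,v_i).$$
Its kernel contains $(b_1,-b_0,0,\dots,0)$. It suffices to prove that generically
$$\operatorname{rank}\tilde J\ge n(m+1)-1.\tag{5}$$
Indeed, that vector then spans the kernel, so $J$ is injective. If $v\in R_1$, then $s_0\otimes q(b_0,v)\in\operatorname{im}J$. This gives a kernel vector with $v_0=v$, so $v\in\langle b_1\rangle$.

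**Step 2: degenerate to a band.** Let $I_a=\{c\ge1:a-p<c\le a\}$ and $w_a=|I_a|=\min\{a,p\}$. Then $\sum_{a\le n}w_a=N$.

Take $c\in I_a$, and write $a=kp+j$ and $c=k'p+l$ with $1\le j,l\le p$. The coefficient of $\zeta^{k+k'}$ in $q(b)_{jl}$ is $\sum_r\pm b_{a+rp}b_{c-rp}$. Rescale each coordinate $b_d$ by $\epsilon^{d^2}$, and divide this coefficient by $\epsilon^{a^2+c^2}$. Term $r$ acquires the exponent $2rp(a-c+rp)$, which is positive for $r\ne0$. So the limit as $\epsilon\to0$ is $\pm b_ab_c$.

It is therefore enough to prove (5) for the limiting map. Write $b_{a,i}$ for coordinate $a$ of $b_i$. The limiting matrix has a column $(c,i)$ for each unknown $v_{c,i}$. For each $a$ and $c\in I_a$ it has a block $[a,c]$ of $E$ rows,
$$\sum_{i=0}^ms_i\,(b_{a,i}v_{c,i}+b_{c,i}v_{a,i}).$$
We say that these rows have *level* $a$.

**Step 3: assign columns to levels.** For $a=n,n-1,\dots,1$ we will choose a set $H_a\subseteq\{2,\dots,m\}$ of *hubs*. A control is *active* at $a$ if it lies in no $H_{a'}$ with $a<a'<a+p$. Hubs at $a$ must be active at $a$. Controls 0 and 1 are always active.

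Level $a$ receives the column $(a,i)$ for each active $i$. It also receives all columns $(c,i)$ with $i\in H_a$ and $c\in I_a$. Every column goes to exactly one level, because the levels at which a control is a hub are at least $p$ apart.

Let $m_a$ count the active controls in $\{2,\dots,m\}$. Level $a$ receives
$$k_a=m_a+2+|H_a|(w_a-1)$$
columns. Let $\tilde J_a$ be the submatrix formed by the rows and columns of levels at most $a$.

*Claim. If $a\ge2$, $|H_a|\le E-1$ and $k_a\le Ew_a$, the generic ranks satisfy $\operatorname{rank}\tilde J_a\ge\operatorname{rank}\tilde J_{a-1}+k_a$.*

Put $b_{a,i}=1/\epsilon$ for hubs and $b_{a,i}=\epsilon\gamma_i$ for all other controls. Multiply the row block $[a,a]$ by $1/\epsilon$. For each hub $i$, multiply column $(a,i)$ by $\epsilon^2$, and multiply its other columns of level $a$ by $\epsilon$.

As $\epsilon\to0$, the matrix tends to a block diagonal matrix with blocks $\tilde J_{a-1}$ and $M$. Up to nonzero factors, the $k_a$ columns of $M$ are the following vectors in $\mathbb R^E\otimes\mathbb R^{I_a}$:

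- $s_i\otimes e_c$, for each hub $i$ and each $c\in I_a$;
- $s_i\otimes\beta_i$, for each other active $i$, where $\beta_i$ has the free entries $b_{c,i}$ (for $c<a$) and $2\gamma_i$.

Choose $s_1$ and the hub profiles independent. Choose $\beta_0,\beta_1$ independent, which is possible since $w_a\ge2$. Pure tensors span the whole space and $k_a\le Ew_a$, so each remaining column can be chosen outside the span of the earlier ones. Hence $M$ generically has rank $k_a$. For generic parameters both blocks attain their generic ranks, which proves the claim.

Also, if $m_1\le E-1$, then $\tilde J_1$ has generic rank $m_1+1=k_1-1$. So (5) follows once the hubs meet all these conditions.

**Step 4: choose the hubs.** Use the following rules.

- (i) If $m_a\le E-1$, make all $m_a$ controls hubs. For $a\ge2$, this gives $k_a\le(E-1)w_a+2\le Ew_a$.
- (ii) If $E\le m_a\le Ew_a-2$, take $\lfloor(Ew_a-m_a-2)/(w_a-1)\rfloor$ hubs. This number is at most $E-1$, and $(E-1)w_a+2\le k_a\le Ew_a$.

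Rule (ii) cannot apply at $a=1$. After rule (i) is used at level $a$, the controls counted by $m_{a-1}$ all lie in $H_{a+p-1}$, which is empty if $a+p-1>n$. So rule (i) applies at every lower level.

Suppose that $a$ is the first level reached at which neither rule applies. All higher levels then used rule (ii). Since $N\le np$, the hypothesis gives
$$m_a+2\le m+1\le(E-1)p+2\le Ep.$$
Hence $a<p$ and $w_a=a$. Moreover $m_a+2\ge(E-1)a+3$. For $a=1$ this follows from $m_1\ge E$, and for $a\ge2$ from $m_a+2>Ea$.

If $i$ is active at $a$, none of its columns $(c,i)$ with $c\le a$ has gone to a higher level. Counting columns gives
$$n(m+1)\ \ge\ \sum_{c>a}k_c+a(m_a+2)\ >\ \sum_{c=1}^n\big((E-1)w_c+2\big)\ =\ (E-1)N+2n.$$
This contradicts the hypothesis. ∎

### B.4 The lower bound

**Lemma 6.** *Let $m\ge2$ and let $S$ be positive. Suppose that for almost every $B$, each solution of $\Phi_S(B')=\Phi_S(B)$ has the form $b_i'=t_ib_{\pi(i)}$ for a permutation $\pi$. Then $E\ge2$ and $EN>nm$.*

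*Proof.* **Step 1: no two profiles are proportional.** If $s_2=c^2s_1$, rotating the pair $(b_1,cb_2)$ preserves $q(b_1)+q(cb_2)$. This gives solutions whose first columns have infinitely many directions, contrary to the hypothesis. In particular $E\ge2$.

**Step 2: $J$ is generically injective.** By the constant rank theorem, the fiber through a generic $B$ is locally a manifold with tangent space $\ker J$. Solutions near $B$ have $\pi=\mathrm{id}$. So $\ker J\subseteq\bigoplus_i\langle b_i\rangle$ for almost every $B$.

Suppose this kernel is nonzero. After relabelling,
$$s_1\otimes q(b_1)\in U:=\operatorname{span}\{s_i\otimes q(b_i):i>1\}$$
on a set of positive measure, and hence generically. As $U$ does not depend on $b_1$, polarization gives $s_1\otimes q(b_1,v)\in U$ for all $v$. So the first component of a kernel vector can be arbitrary. This is a contradiction, and therefore $EN\ge nm$.

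**Step 3: only signs occur, for almost every $B$.** If $\pi=\mathrm{id}$, injectivity of $J$ gives $t_i^2=1$.

Suppose a fixed $\pi\ne\mathrm{id}$ occurs on a set of positive measure, and put $c_i=b_{\pi(i)}$. Then $\sum_is_{\pi(i)}\otimes q(c_i)$ generically lies in the span of the independent vectors $s_k\otimes q(c_k)$. Rescaling one $c_i$ leaves that span unchanged, so each summand lies in it. Choose $i$ with $\pi(i)\ne i$, and write
$$s_{\pi(i)}\otimes q(c_i)=\sum_k\tau_k\,s_k\otimes q(c_k),$$
where the $\tau_k$ are rational functions of $(c_1,\dots,c_m)$.

For $k\ne i$, differentiate with respect to $c_k$ in a direction $v\notin\langle c_k\rangle$. This produces a kernel vector of $J$ whose $k$th component is $\dot\tau_kc_k+2\tau_kv$. Hence $\tau_k=0$. It follows that $s_{\pi(i)}$ is proportional to $s_i$, contradicting Step 1.

**Step 4: $EN\ne nm$.** We use the standard fact that, for a proper smooth map between boundaryless manifolds of equal dimension with connected target, all regular values have the same number of preimages modulo two.

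Suppose $EN=nm$. The linear functional $M\mapsto\int_0^1\operatorname{tr}M(\mathrm i\theta)\,d\theta$ on $W$ is positive at $q(b)$ for $b\ne0$. Since $S$ is positive, $\Phi_S$ is proper and its image lies in a half-space.

Let $Z$ be the set of matrices with a zero column. Then $\Phi_S(Z)$ is closed and semialgebraic, of codimension at least $n\ge2$. So its complement $\Omega$ is connected. Column sign changes act freely on $\Phi_S^{-1}(\Omega)$, and the induced map
$$\Phi_S^{-1}(\Omega)/\{\pm1\}^m\longrightarrow\Omega$$
is proper and not surjective. Hence every regular value has an even number of preimages.

By Step 2 and Sard's theorem, almost every $B$ maps to a regular value in $\Omega$. Its fiber therefore contains a second sign class, contradicting Step 3. ∎

### B.5 Proofs of Theorems 1 and 3 and Corollary 2

*Theorem 1.* For generic $(A,C)$, Appendix A reduces identification to inverting $\Phi_S$ with $p=n$. The inequality $E\ge E^*$ says exactly that $E\ge2$ and $E(n+1)>2m$. Lemmas 3 and 4 give part 1, and Lemma 6 gives part 2. In both directions, Fubini's theorem passes between almost every system and almost every $B$. ∎

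*Theorem 3.* Use Lemma 2 as the reduction. Lemmas 3 and 5 give part 1, Lemma 6 gives part 2, and Lemmas 3 and 4 give the case $p=n$.

If $p=1$, replacing $f_{b_1}(\zeta)$ by $f_{b_1}(-\zeta)$ preserves $\Phi_S$. For generic $B$, the new column is proportional to no old column. ∎

*Corollary 2.* Subtract the output covariances of one environment from those of the others. Both noises cancel, and the differences of variances form a generic real design. Lemmas 3–5 allow such designs, so it remains to check the reductions.

At finite horizon, process noise of covariance $Q$ adds $\mathcal O_TQ\mathcal O_T^\top$ to the matrix recovered by (2). The sum still has range inside $\operatorname{range}\mathcal O_T$. The competitor's two terms are positive semidefinite, so the range of $\mathcal G'$ lies there as well.

In steady state, apply the proof of Lemma 2 to the differenced autocovariances. The same example shows that the required triple is controllable and observable for a generic design and system. ∎

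### B.6 Proof of Theorem 2

(1) Let $g_i$ and $g_i'$ be the columns of $\mathcal G$ and $\mathcal G'$. By Lemma 1,
$$\sum_is_i\otimes(g_ig_i^\top-g_i'g_i'^\top)=0.\tag{6}$$
Let $K$ index $r$ independent columns of $\mathcal G$, and let $L\subset K$ have size $r-1$. There are $m-r+1$ profiles outside $L$, and their span contains no profile in $L$. So some functional $\sigma$ vanishes on the former and on none of the latter. Applying it to (6) gives
$$\sum_{i\in L}\sigma(s_i)\,g_ig_i^\top=\sum_{i\in L}\sigma(s_i)\,g_i'g_i'^\top.\tag{7}$$
The left side has rank $r-1$. Hence $(g_i')_{i\in L}$ and $(g_i)_{i\in L}$ have the same span.

Intersecting these spans over all $L\ni i$ gives $g_i'=t_ig_i$ for $i\in K$, and (7) gives $t_i^2=1$. The remaining $m-r$ terms of (6) have independent profiles, so each vanishes. Thus $g_i'=\pm g_i$ for all $i$.

(2) Let $\sum_{i\in I}\kappa_is_i=0$, with $0<|I|\le m-r+2$ and every $\kappa_i\ne0$. Both signs occur, because the profiles are positive. For $i\in I$, put $b_i=\sqrt{|\kappa_i|}\,e_1$ if $\kappa_i>0$, and $b_i=\sqrt{|\kappa_i|}\,e_2$ otherwise.

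At least $r-2$ columns remain, so we can complete $B$ to rank $r$. A generic stable $A$ and a generic $C$ make the system controllable and observable, and then $\operatorname{rank}\mathcal G=r$. We have
$$\sum_{i\in I}s_i\otimes b_ib_i^\top=\Big(\sum_{\kappa_i>0}\kappa_is_i\Big)\otimes(e_1e_1^\top+e_2e_2^\top).$$
By Lemma 1, rotating the columns in $I$ within $\langle e_1,e_2\rangle$ preserves all output laws. For all but finitely many angles, the rotated columns are proportional to no column of $B$. Since $\mathcal O_T$ is injective, the system is not weakly identified. ∎
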